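\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\pto}{\xrightarrow{p}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{Covering Winners: A Short Proof of Coverage for\\ Adaptive Empirical Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experimenter who compares several treatments often needs a confidence interval for the largest mean. Berman, Zhang, and Zhao (2026) construct one by empirical likelihood, with a critical value chosen by a pre-test, and show that its coverage tends to the nominal level whether or not the best treatments tie. We give a short, self-contained proof for any number of arms. An exact identity reduces the probability of a miss to one-sample statistics, and an elementary inequality compares each of these with a squared $t$-statistic. The proof needs no Wilks-type theorem, no Lagrange multiplier equation, and no projection onto a tangent cone. It also drops the assumption that the arms have comparable sample sizes.
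\end{abstract}
\textbf{Keywords}: A/B Testing, Empirical Likelihood, Maximum of Means, Winner's Curse

\section{Introduction}

After an A/B test, a manager wants to know what the best treatment is worth, because this number determines whether deployment will pay. The largest sample mean tends to overstate it. A confidence interval is also hard to calibrate, since the maximum of several means has a kink wherever the leading treatments tie.

\citet{bzz}, henceforth BZZ, address this problem with empirical likelihood (EL). They estimate the number of tied arms by a pre-test and use the critical value appropriate to that number. Their main theoretical result, Theorem~1 for two arms and Theorem~2 for many, is that the interval has asymptotically exact coverage at every fixed distribution. Their proof takes the quadratic expansion of the likelihood ratio from EL theory. For many arms, it then identifies the limit as the squared distance from a Gaussian vector to a tangent cone and computes the projection in each orthant.

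In this paper, we prove both theorems directly from the law of large numbers and the central limit theorem. We make two simplifications. First, we separate the arms \emph{before} taking limits. The interval can miss in two disjoint ways. One concerns a sum of independent one-sample statistics, and the other is an intersection of independent one-sample events. Second, we bound the one-sample EL problem without solving it. A linear reweighting of the data gives an upper bound, and $\log y\le y-1$ gives a matching lower bound. One argument then covers two arms and many, with ties and without. The complete proof is in Appendix~\ref{app:proof}.

\section{Related literature}

The closest work is BZZ, from whom we take the procedure, the critical values, and the theorem. Their target is the largest population mean, while \citet{akm} study the mean of the selected arm. BZZ compute their statistic by minimizing over the choice of the best arm (their Appendices B.2 and E), and their two-arm proof works from that formula. Our Lemma~\ref{lem:split} rearranges the formula into a finite-sample expression for the probability of a miss. Our Lemma~\ref{lem:pretest} is their consistency result for the pre-test, a device they adapt from \citet{andrews}, with a shorter proof.

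A second literature studies likelihood ratios under constraints. Limits given by distances to cones go back to \citet{chernoff}; see also \citet{self}, and \citet{elbarmi} for EL. \citet{namkoong} obtains such a limit for directionally differentiable functions of a mean vector, including the maximum, and calibrates it by a bootstrap. He also notes that the limiting one-sided statistic either equals the two-sided one or vanishes. His setting allows dependent coordinates, whereas our argument relies on independent arms. The product term in Lemma~\ref{lem:split} is the rejection probability of an intersection--union test \citep{berger}.

A third literature concerns the one-sample expansion. The classical proof locates and expands a Lagrange multiplier \citep{owen90,owen01}, and \citet[Lemma~5.2]{peng} turn it into deterministic inequalities. \citet{duchi} and \citet{namkoong} work with the weights instead, as we do. The ingredients of our Lemma~\ref{lem:bounds} are known. The linear weights are those of Euclidean likelihood \citep{owen01}. The lower bound appears, in a slightly sharper form, in \citet[Lemma~2.2]{gupta}, who derive it from the dual representation of EL; we prove it by the standard weak duality argument. Bounds of this shape are familiar for self-concordant functions \citep{nesterov}, which \citet{owen13} uses to compute EL. Our contribution is the short route from these ingredients to the coverage theorem.

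\section{Inference on the best arm}\label{sec:setup}

An experiment has a fixed number $J$ of independent arms. Arm $j$ yields i.i.d.\ outcomes $X_{j1},\dots,X_{jn_j}$ with mean $\mu_j$ and variance $\sigma_j^2\in(0,\infty)$. We write $\bar X_j$ and $s_j^2$ for its sample mean and variance, and $e_j=s_j/\sqrt{n_j}$ for its standard error. The target is $\theta_0=\max_j\mu_j$, and $\cA^*=\{j:\mu_j=\theta_0\}$ is the set of optimal arms. All limits are taken as $n_{\min}=\min_j n_j\to\infty$. In particular, $s_j^2\pto\sigma_j^2$.

\subsection{Profile empirical likelihood}

The EL deviance of arm $j$ at a candidate mean $m$ is
\begin{equation}\label{eq:ell}
\ell_j(m)=\inf\Big\{-2\sum_{i}\log w_i:\ w_i>0,\ \sum_i w_i=n_j,\ \sum_i w_iX_{ji}=n_jm\Big\},
\end{equation}
with $\inf\emptyset=\infty$. Here $w_i/n_j$ is the probability placed on observation $i$, so $\ell_j(m)$ is the cost of reweighting the arm to have mean $m$. The profile deviance for the maximum is
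\[
T_n(\theta)=\inf\Big\{\sum_j\ell_j(m_j):\ \max_j m_j=\theta\Big\}.
\]

\subsection{The adaptive procedure}

Let $F_r$ be the $\chi^2_r$ distribution function. For $k$ tied arms, BZZ use the distribution function
\begin{equation}\label{eq:G}
G_k(c)=2^{-k}\sum_{r=1}^k\binom kr F_r(c)+2^{-k}\big[1-(1-F_1(c))^k\big].
\end{equation}
It increases continuously and strictly from $0$ to $1$ on $[0,\infty)$. Given $\alpha\in(0,1)$, there is therefore a unique $c_k>0$ with $G_k(c_k)=1-\alpha$.

To estimate $k$, let $\hat\jmath$ be an arm with the largest sample mean, and set\footnote{The event that some $s_j$ is zero has vanishing probability. Any convention may be used on it, and we ignore it when taking limits.}
\[
S_j=\frac{\bar X_{\hat\jmath}-\bar X_j}{(e_{\hat\jmath}^2+e_j^2)^{1/2}},
\qquad
\hat\cA=\{j:S_j\le\kappa_n\}.
\]
The threshold is any sequence with
\begin{equation}\label{eq:kappa}
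\kappa_n\to\infty\qquad\text{and}\qquad\kappa_n/\sqrt{n_{\min}}\to0 .
\end{equation}
This includes BZZ's choices $\sqrt{\log n_{\min}}$ and $\sqrt{\log\log n_{\min}}$. The adaptive confidence interval is
\[
\mathcal C_n=\{\theta:\ T_n(\theta)\le c_{|\hat\cA|}\}.
\]

\section{Analysis of coverage}

\subsection{Results}

We state three lemmas and the theorem here and prove them in Appendix~\ref{app:proof}. For a candidate value $\theta$, define the costs of moving arm $j$ down to $\theta$ and up to $\theta$ by
\[
D_j=\ell_j(\theta)\,\mathbf 1\{\bar X_j>\theta\},
\qquad
U_j=\ell_j(\theta)\,\mathbf 1\{\bar X_j<\theta\},
\]
where $\infty\cdot0=0$.

\begin{lemma}[Two ways to miss]\label{lem:split}
For all sample sizes, all $\theta$, and all $c>0$,
\begin{equation}\label{eq:split}
\Pr\big(T_n(\theta)>c\big)=\Pr\Big(\sum_j D_j>c\Big)+\prod_j\Pr(U_j>c).
\end{equation}
\end{lemma}

Intuitively, $\theta$ is rejected as too low when the total cost of bringing the arms down to it is large. It is rejected as too high when no single arm can be brought up to it cheaply. The right side of \eqref{eq:split} is determined by the laws of the one-sample costs, so we can study one arm at a time.

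\begin{lemma}[Bounds on the one-sample deviance]\label{lem:bounds}
Suppose the outcomes in arm $j$ are not all equal, and let
\[
V_j=\Big(\sum_i(X_{ji}-\bar X_j)^2\Big)^{1/2},\qquad
t_j=\frac{n_j(\bar X_j-\theta)}{V_j},\qquad
\delta_j=\frac{\max_i|X_{ji}-\bar X_j|}{V_j}\le1 .
\]
Then
\begin{equation}\label{eq:bounds}
\frac{t_j^2}{1+\delta_j|t_j|}\ \le\ \ell_j(\theta)\ \le\ \frac{t_j^2}{1-\delta_j|t_j|}.
\end{equation}
The lower bound holds for every $\theta$, and the upper bound holds whenever $\delta_j|t_j|<1$.
\end{lemma}

Up to the factor $\sqrt{n_j/(n_j-1)}$, the quantity $t_j$ is the usual $t$-statistic. At $\theta=\theta_0$, the two bounds merge for an optimal arm, and the lower bound diverges for a suboptimal arm.

\begin{lemma}[Consistency of the pre-test]\label{lem:pretest}
Under \eqref{eq:kappa}, $\Pr(\hat\cA=\cA^*)\to1$.
\end{lemma}

An optimal arm can trail the empirical winner only through sampling error, whichever arm the winner is. A suboptimal arm trails it by an amount that does not vanish.

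\begin{theorem}[Pointwise asymptotic coverage; BZZ]\label{thm:main}
In the setting of Section~\ref{sec:setup}, suppose that $n_{\min}\to\infty$ and that \eqref{eq:kappa} holds. Then, for every $\alpha\in(0,1)$,
\[
\Pr(\theta_0\in\mathcal C_n)\to1-\alpha .
\]
\end{theorem}

This is Theorem~2 of BZZ without their condition that each arm's share of the sample has a positive limit. Since $G_1=F_1$ and $G_2=\frac14F_2+F_1-\frac14F_1^2$, the case $J=2$ gives their Theorem~1.

\subsection{Comparison with earlier proofs}

Table~\ref{tab:compare} lists what replaces each step of the original proof. The geometric route of BZZ and \citet{namkoong} takes a limit inside an optimization over mean vectors. This calls for a quadratic approximation that holds uniformly near the true mean vector, and for an argument that distant vectors do not matter. Lemma~\ref{lem:split} carries out the optimization exactly, so we need each deviance only at the single point $\theta_0$. Lemma~\ref{lem:bounds} then supplies the expansion that BZZ take from the literature, without having to show that a multiplier exists or is small.

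\begin{table}[ht]
\centering
\caption{Steps in the Proof of Coverage}\label{tab:compare}
\small
\begin{tabularx}{\textwidth}{@{}lYY@{}}
\toprule
\textbf{Step} & \textbf{BZZ} & \textbf{This paper}\\
\midrule
One arm & Owen's expansion (cited) & Inequality \eqref{eq:bounds} (proved)\\
Combining arms & Projection onto a tangent cone & Identity \eqref{eq:split}\\
Suboptimal arms & Localization to the active constraints & Lower bound in \eqref{eq:bounds}\\
Pre-test & Limits of the sample shares & One triangle inequality\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Robustness to near ties}

BZZ caution that their guarantee does not extend uniformly to gaps of order $n_{\min}^{-1/2}$. As a by-product, identity \eqref{eq:split} lets us show that shifting the means can only make the interval conservative in the limit.

\begin{proposition}[Coverage near ties]\label{prop:near}
Keep the law of $X_{j1}-\mu_j$ fixed for each arm, and let the means vary arbitrarily with the sample sizes. If $n_{\min}\to\infty$ and $\kappa_n\to\infty$, then $\liminf\Pr(\theta_0\in\mathcal C_n)\ge1-\alpha$.
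\end{proposition}

The proof is in Appendix~\ref{app:near}. Theorem~\ref{thm:main} does not depend on it.

\section{Conclusion}

With independent arms, the coverage of the adaptive EL interval reduces to a question about one-sample $t$-statistics. The reduction also explains the two parts of the calibration \eqref{eq:G}. The mixture of $\chi^2$ laws accounts for intervals that lie above the best mean, and the $k$th power accounts for intervals that lie below it. For an experimenter, the guarantee holds however unevenly traffic is divided, as long as every arm's sample grows.

\begin{thebibliography}{99}
\small
\bibitem[Andrews(2000)]{andrews}
Andrews, D. W. K. (2000): ``Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space,'' \emph{Econometrica}, 68, 399--405.

\bibitem[Andrews and Soares(2010)]{soares}
Andrews, D. W. K., and G. Soares (2010): ``Inference for parameters defined by moment inequalities using generalized moment selection,'' \emph{Econometrica}, 78, 119--157.

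\bibitem[Andrews et~al.(2024)]{akm}
Andrews, I., T. Kitagawa, and A. McCloskey (2024): ``Inference on winners,'' \emph{Quarterly Journal of Economics}, 139, 305--358.

\bibitem[Berger(1982)]{berger}
Berger, R. L. (1982): ``Multiparameter hypothesis testing and acceptance sampling,'' \emph{Technometrics}, 24, 295--300.

\bibitem[Berman et~al.(2026)]{bzz}
Berman, R., W. W. Zhang, and H. Zhao (2026): ``Valuing winners: When and how to correct for selection bias in randomized experiments,'' arXiv:2605.18887.

\bibitem[Chernoff(1954)]{chernoff}
Chernoff, H. (1954): ``On the distribution of the likelihood ratio,'' \emph{Annals of Mathematical Statistics}, 25, 573--578.

\bibitem[Duchi et~al.(2021)]{duchi}
Duchi, J. C., P. W. Glynn, and H. Namkoong (2021): ``Statistics of robust optimization: A generalized empirical likelihood approach,'' \emph{Mathematics of Operations Research}, 46, 946--969.

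\bibitem[El~Barmi(1996)]{elbarmi}
El Barmi, H. (1996): ``Empirical likelihood ratio test for or against a set of inequality constraints,'' \emph{Journal of Statistical Planning and Inference}, 55, 191--204.

\bibitem[Gupta et~al.(2026)]{gupta}
Gupta, P., A. Sethi, and S. Agrawal (2026): ``Reliable scale-free bandits via empirical likelihood,'' arXiv:2610.18055.

\bibitem[Karlin(1968)]{karlin}
Karlin, S. (1968): \emph{Total Positivity}, Stanford University Press.

\bibitem[Namkoong(2026)]{namkoong}
Namkoong, H. (2026): ``Empirical likelihood for directionally differentiable functionals,'' arXiv:2603.27743.

\bibitem[Nesterov(2004)]{nesterov}
Nesterov, Y. (2004): \emph{Introductory Lectures on Convex Optimization}, Kluwer.

\bibitem[Owen(1990)]{owen90}
Owen, A. B. (1990): ``Empirical likelihood ratio confidence regions,'' \emph{Annals of Statistics}, 18, 90--120.

\bibitem[Owen(2001)]{owen01}
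Owen, A. B. (2001): \emph{Empirical Likelihood}, Chapman \& Hall/CRC.

\bibitem[Owen(2013)]{owen13}
Owen, A. B. (2013): ``Self-concordance for empirical likelihood,'' \emph{Canadian Journal of Statistics}, 41, 387--397.

\bibitem[Peng and Schick(2013)]{peng}
Peng, H., and A. Schick (2013): ``Empirical likelihood approach to goodness of fit testing,'' \emph{Bernoulli}, 19, 954--981.

\bibitem[Self and Liang(1987)]{self}
Self, S. G., and K.-Y. Liang (1987): ``Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions,'' \emph{Journal of the American Statistical Association}, 82, 605--610.
\end{thebibliography}

\newpage
\appendix
\part*{Supplementary Materials}

\section{Proof details}\label{app:proof}

We prove the three lemmas in order and then combine them.

\subsection{Separating the arms}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
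The function $\ell_j$ is nonnegative because $\log w\le w-1$, and unit weights give $\ell_j(\bar X_j)=0$. It is convex, because \eqref{eq:ell} minimizes a convex function under constraints that are linear in $(w,m)$. It is therefore nonincreasing to the left of $\bar X_j$, and
\[
\inf_{m\le\theta}\ell_j(m)=D_j,\qquad \ell_j(\theta)=D_j+U_j .
\]
The constraint $\max_jm_j=\theta$ says that one mean equals $\theta$ and the others are at most $\theta$. Hence
\[
T_n(\theta)=\min_l\Big\{\ell_l(\theta)+\sum_{j\ne l}D_j\Big\}=\sum_jD_j+\min_jU_j .
\]
If the last term is positive, then every $\bar X_j<\theta$ and the sum is zero. So $\{T_n(\theta)>c\}$ is the disjoint union of $\{\sum_jD_j>c\}$ and $\bigcap_j\{U_j>c\}$. Independence of the arms gives \eqref{eq:split}.
\end{proof}

\subsection{Empirical likelihood for one mean}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
Write $t=t_j$, $\delta=\delta_j$, and $u_i=(X_{ji}-\bar X_j)/V_j$, so that $\sum u_i=0$, $\sum u_i^2=1$, and $|u_i|\le\delta$. Positive weights are feasible for $\ell_j(\theta)$ exactly when $\sum w_i=n_j$ and $\sum w_iu_i=-t$. The power series of the logarithm gives $-2\log(1+x)\le-2x+x^2/(1-|x|)$ for $|x|<1$. Therefore
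\begin{equation}\label{eq:psi}
\psi(a):=-2\sum_i\log(1+au_i)\le\frac{a^2}{1-\delta|a|}\qquad\text{whenever }\delta|a|<1 .
\end{equation}

If $\delta|t|<1$, the weights $w_i=1-tu_i$ are feasible and cost $\psi(-t)$. This proves the upper bound.

For the lower bound, take $a=t/(1+\delta|t|)$. Then $\delta|a|<1$, and \eqref{eq:psi} reads $\psi(a)\le at$. For any feasible $w$, the inequality $\log y\le y-1$ gives
\[
\sum_i\log\big(w_i(1+au_i)\big)\le\sum_iw_i(1+au_i)-n_j=-at .
\]
Thus $-2\sum_i\log w_i\ge2at-\psi(a)\ge at=t^2/(1+\delta|t|)$.
\end{proof}

\subsection{The pre-test}

\begin{proof}[Proof of Lemma~\ref{lem:pretest}]
By the central limit theorem, $M=\max_l|\bar X_l-\mu_l|/e_l=O_p(1)$. Since $\mu_{\hat\jmath}\le\theta_0$, we have $\bar X_{\hat\jmath}-\bar X_j\le M(e_{\hat\jmath}+e_j)+\theta_0-\mu_j$, and so
\begin{equation}\label{eq:S}
S_j\le2M+(\theta_0-\mu_j)/e_j .
\end{equation}
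For $j\in\cA^*$, this gives $\Pr(S_j\le\kappa_n)\to1$. For $j\notin\cA^*$, the numerator $\max_l\bar X_l-\bar X_j$ of $S_j$ tends in probability to $\theta_0-\mu_j>0$, while $\kappa_n$ times the denominator is $O_p(\kappa_n/\sqrt{n_{\min}})=o_p(1)$. Hence $\Pr(S_j\le\kappa_n)\to0$.
\end{proof}

\subsection{Asymptotic coverage}\label{app:coverage}

Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and let $Z_1,Z_2,\dots$ be independent standard normals.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=|\cA^*|$ and $c=c_k$. By Lemma~\ref{lem:pretest}, it suffices to show that $\Pr(T_n(\theta_0)>c)\to\alpha$. We apply Lemma~\ref{lem:bounds} to each arm at $\theta=\theta_0$, noting that $V_j/\sqrt{n_j}\pto\sigma_j$.

\textbf{Suboptimal arms.} Here $t_j\pto-\infty$. With probability tending to one, $D_j=0$ and $U_j\ge t_j^2/(1+|t_j|)>c$. These arms drop out of both terms of \eqref{eq:split} in the limit.

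\textbf{Optimal arms.} Here $t_j\Rightarrow N(0,1)$. With $\xi=X_{j1}-\mu_j$, for every $\varepsilon>0$,
\[
\Pr\Big(\max_i|X_{ji}-\mu_j|>\varepsilon\sqrt{n_j}\Big)
\le n_j\Pr\big(|\xi|>\varepsilon\sqrt{n_j}\big)
\le\varepsilon^{-2}E\big[\xi^2\mathbf 1\{|\xi|>\varepsilon\sqrt{n_j}\}\big]\to0 .
\]
Hence $\delta_j\le2\max_i|X_{ji}-\mu_j|/V_j\pto0$, and \eqref{eq:bounds} gives $D_j=(t_j^+)^2+o_p(1)$ and $U_j=(t_j^-)^2+o_p(1)$.

The arms are independent and the limit laws have no atom at $c>0$, so \eqref{eq:split} yields
\begin{equation}\label{eq:Q}
\Pr\big(T_n(\theta_0)>c\big)\to Q_k(c):=\Pr\Big(\sum_{j=1}^k(Z_j^+)^2>c\Big)+\Pr\big(Z_1<-\sqrt c\,\big)^k .
\end{equation}
The signs of the $Z_j$ are fair coin flips, independent of their magnitudes. Therefore
\[
Q_k(c)=2^{-k}\sum_{r=1}^k\binom kr\big(1-F_r(c)\big)+2^{-k}\big(1-F_1(c)\big)^k=1-G_k(c)=\alpha .\qedhere
\]
\end{proof}

\section{Near ties}\label{app:near}

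This appendix proves the by-product, Proposition~\ref{prop:near}. The passage to subsequences follows the moment selection literature \citep{soares}. The last step is the variation-diminishing argument for the normal kernel \citep{karlin}, which we write out. We use $Q_k=1-G_k$, which the computation above establishes at every $c>0$.

\begin{proof}[Proof of Proposition~\ref{prop:near}]
\textbf{Step 1: Critical values increase with $k$.} Let $q=\Pr(Z_1<-\sqrt c)$. When $k$ rises by one, the second term of $Q_k(c)$ in \eqref{eq:Q} falls by $(1-q)q^k$. The first term rises by at least
\[
\Pr\big(Z_1\le\sqrt c;\ Z_2,\dots,Z_k<-\sqrt c;\ Z_{k+1}>\sqrt c\,\big)=(1-q)q^k .
\]
Thus $Q_{k+1}\ge Q_k$, and $c_{k+1}\ge c_k$.

\textbf{Step 2: The limit along a subsequence.} Every subsequence has a further subsequence on which one fixed arm is optimal and each $\sqrt{n_j}(\mu_j-\theta_0)/\sigma_j$ converges to some $h_j\in[-\infty,0]$. It suffices to prove the bound there. Label the arms so that $h_1=0$ and exactly $h_1,\dots,h_K$ are finite, and put $c=c_K$.

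By \eqref{eq:S}, $S_j=O_p(1)$ for $j\le K$, so $\Pr(|\hat\cA|\ge K)\to1$. Step~1 then gives
\[
\Pr(\theta_0\notin\mathcal C_n)\le\Pr\big(T_n(\theta_0)>c\big)+o(1).
\]
Shifting the means changes neither $V_j$ nor $\delta_j$. Also, $t_j\Rightarrow Y_j:=Z_j+h_j$ for $j\le K$, and $t_j\pto-\infty$ for $j>K$. As in Appendix~\ref{app:coverage}, Lemmas~\ref{lem:split} and~\ref{lem:bounds} give
\[
\Pr\big(T_n(\theta_0)>c\big)\to f:=\Pr\Big(\sum_{j\le K}(Y_j^+)^2>c\Big)+\prod_{j\le K}\Pr\big(Y_j<-\sqrt c\,\big).
\]

\textbf{Step 3: Exact ties are least favorable.} Fix $j\in\{2,\dots,K\}$ and regard $f$ as a function of $h=h_j$. With $\varphi$ the standard normal density, $f(h)=\int g(y)\varphi(y-h)\,dy$, where
\[
g(y)=\Pr\Big((y^+)^2+\sum_{l\le K,\,l\ne j}(Y_l^+)^2>c\Big)+\mathbf 1\{y<-\sqrt c\}\prod_{l\le K,\,l\ne j}\Pr\big(Y_l<-\sqrt c\,\big).
\]
The function $g$ is bounded, nonincreasing for $y\le0$, and nondecreasing for $y\ge0$. Integration by parts gives
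\[
f'(h)=e^{-h^2/2}\int e^{hy}\varphi(y)\,dg(y).
\]
The integral is nondecreasing in $h$, because $y\,dg(y)$ is a nonnegative measure. So $f'$ can change sign only from negative to positive, and $f(h_j)\le\max\{f(0),f(-\infty)\}$. The limit $f(-\infty)$ is the same expression with arm $j$ deleted.

We may therefore take arms $2,\dots,K$ in turn and either set $h_j=0$ or delete the arm, without decreasing $f$. This leaves $k$ exactly tied arms for some $1\le k\le K$. By Step~1, $f\le Q_k(c)\le Q_K(c)=\alpha$.
\end{proof}

\end{document}
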